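# The multivariate square-root Lasso with many tasks: interpolation and sharp sup-norm rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate square-root Lasso combines a nuclear norm datafit with a row-sparse penalty. Its known sup-norm guarantee assumes full rank residuals, which simulations contradict. We ask whether the loss of rank harms the estimator or only its analysis. With $n$ samples, $q$ tasks and $s$ active rows, the answer changes when $s(n\wedge q)$ is of order $n$. With fewer tasks, the estimator is minimax under mutual incoherence. With more, its worst-case error over incoherent designs exceeds the minimax rate by a factor of exact order $\sqrt{n(n\wedge q)/s}$, even with oracle tuning. For Gaussian designs and sparse enough signals, the regularization parameter then has a sharp threshold. Above it, the worst-case error is infinite. Below it, the residuals vanish and the estimator is minimax: up to a negligible error, every row is block soft-thresholded at the unknown noise level.

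## 1 Introduction

The square-root Lasso (Belloni et al., 2011) can be tuned without knowing the noise level. For observations $Y\in\mathbb R^{n\times q}$ and a design $X\in\mathbb R^{n\times p}$, van de Geer and Stucky (2016) extended it by measuring the residuals in nuclear norm. With a row-sparse penalty, this *multivariate square-root Lasso* reads

$$\hat B\in\operatorname*{argmin}_{B\in\mathbb R^{p\times q}}\ \|Y-XB\|_*+\tau\|B\|_{2,1}.\tag{1}$$

Massias, Bertrand, Gramfort and Salmon (2020) bounded its sup-norm error, assuming that $Y-X\hat B$ has full rank and an operator norm comparable to that of the noise. They also observed numerically that the residuals lose rank even for large $\tau$, and turned to a smoothed estimator. We determine what the unsmoothed estimator does when its residuals lose rank.

**Related works.** Lounici (2008) and Lounici et al. (2011) proved sup-norm rates for the Lasso and the group Lasso under incoherence. Molstad (2022) obtained Frobenius rates for (1) when $s(q+\log p)=o(n)$, and remarked that the rank assumption is hard to verify. That assumption still appears in the algorithmic study of Kim et al. (2026). These statistical analyses take $\tau$ above the noise threshold. We will see that this is ruled out when there are many tasks.

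Our analysis leads to basis pursuit on noisy data. Its Euclidean error was studied by Wojtaszczyk (2010), Chinot et al. (2022), Wang et al. (2022) and Kur and Pathak (2026), and its thresholded single task version by Saligrama and Zhao (2011). The idea that random columns can absorb the noise underlies the noise collector of Moscoso et al. (2020). Proximal approximations of estimators are known for sufficiently large penalties (Bellec and Kuchibhotla, 2019), and on average over the rows for fixed $q$ (Ghane et al., 2026). Ours holds for every row of an interpolating estimator.

Our contributions are the following, with $r=n\wedge q$.

- Under incoherence, we find the order of the worst-case sup-norm error of (1) on both sides of the transition $sr\asymp n$. Nothing is assumed on the residuals or on the size of the signal (Propositions 1 and 2).
- For Gaussian designs, we locate the threshold on $\tau$ and describe the estimator row by row (Proposition 3).
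- We deduce support recovery for signals below the estimation error, with a data-driven threshold (Corollary 4).

The table summarizes these results. The propositions state the restrictions on $(n,p,q,s)$.

| Regime | Design | $\tau$ | Worst-case sup-norm error |
|---|---|---|---|
| $s(q+\log p)\le cn$ | incoherent | $\asymp\sqrt{(q+\log p)/n}$ | $\lesssim\sigma\sqrt{q+\log p}$ |
| $sr\ge Cn$ | incoherent | best possible | $\asymp\sigma\sqrt q\,\sqrt{nr/s}$ |
| $sr\gg n$ | Gaussian | $\le(1-o(1))/\sqrt s$ | $\le(2+o(1))\,\sigma\sqrt q$ |
| $sr\gg n$ | Gaussian | $\ge(1+o(1))/\sqrt s$ | $\infty$ |

**Notation.** The columns of $X$ are $x_j$, the rows of $B$ are $B_j\in\mathbb R^q$, and $|\cdot|$ is the Euclidean norm. Thus $\|B\|_{2,1}=\sum_j|B_j|$ and $\|B\|_{2,\infty}=\max_j|B_j|$. We write $\Delta=\hat B-B^*$, $\Lambda=\|\Delta\|_{2,\infty}$, $\hat E=Y-X\hat B$ and $\ell=\log p$, with $p\ge3$. Block soft-thresholding, $\eta_\kappa(u)=(1-\kappa/|u|)_+u$, is the proximal map of $\kappa|\cdot|$. The letters $c,C$ denote absolute constants. We write $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ or $a=\tilde O(b)$ for $|a|\le C\ell^Cb$.

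**Model.** We observe $Y=XB^*+E$, where the rows of $B^*$ vanish outside a set $S$ of size $s\ge1$.

**Assumption 1.** The entries of $E$ are i.i.d. $\mathcal N(0,\sigma^2)$.

**Assumption 2** (Mutual incoherence). For some $\alpha>1$, all entries of $X^\top X-I_p$ are at most $1/(7\alpha s)$ in absolute value.

Massias et al. scale the columns to have norm $\sqrt n$. Our $B$ is $\sqrt n$ times theirs, and $\tau=\lambda\sqrt{qr}$ for their parameter $\lambda$.

### 1.1 Motivation and general proof structure

Two requirements on $\tau$ compete. Keeping the noise out of $\hat B$ calls for $\tau\gtrsim\sqrt{r/n}$. Keeping a rank one signal out of the residuals calls for $\tau\lesssim1/\sqrt s$. When $sr\gg n$ the two are incompatible, so the inactive columns must fit the noise, and the usual cone condition on $\Delta$ is lost.

Section 2 builds a design whose inactive columns take the signal along with the noise. Section 3 shows that Gaussian columns do not. There we construct an explicit interpolant of the noise and follow it along a homotopy to the estimator.

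### 1.2 Preliminary lemma

We call $B^*$ *aligned with amplitude $A$* if $B_j^*=Aw$ for all $j\in S$, where $|w|=1$ and $A>0$. Such signals are also unfavourable for the group Lasso (Obozinski et al., 2011).

**Lemma 1.** Every solution of (1) satisfies the following.

1. $\|X^\top\hat E\|_{2,\infty}\le\tau\|\hat E\|_{\rm op}$.
2. If $\tau>\max_j|x_j|$, then $\hat B=0$. If $\tau<\max_j|x_j|$, then $\operatorname{rank}\hat E<n$.
3. If $B^*$ is aligned, then $\Lambda^2\ge A^2\big(1-|\sum_{j\in S}x_j|^2/(\tau s)^2\big)$.

*Proof.* By optimality there is $Z$ with $\tau Z\in\partial\|\cdot\|_*(\hat E)$ and $v_j:=Z^\top x_j\in\partial|\cdot|(\hat B_j)$ for all $j$. In particular $|v_j|\le1$, $\|Z\|_{\rm op}\le1/\tau$ and $\hat E=\tau Z(\hat E^\top\hat E)^{1/2}$. This gives the first claim.

Next, $|v_j|\le|x_j|/\tau$, and $|v_j|<1$ forces $\hat B_j=0$. If $\hat E$ has rank $n$, then $\tau^2ZZ^\top=I_n$, so $|x_j|=\tau|v_j|\le\tau$ for all $j$.

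For the last claim we may assume $\Lambda<A$. For $j\in S$, the vector $v_j=\hat B_j/|\hat B_j|$ then satisfies $\langle v_j,w\rangle\ge\sqrt{1-\Lambda^2/A^2}$. On the other hand, $|\sum_Sv_j|\le|\sum_Sx_j|/\tau$. ∎

The second claim explains the observed rank deficiency when $q\ge n$. In that range, the parameter prescribed by Massias et al. gives $\tau\ge2\sqrt2$, so the unsmoothed estimator is zero. This remark does not apply to their smoothed estimator.

### 1.3 Minimax lower bounds

Estimating a single row of known index amounts to estimating a Gaussian mean in $\mathbb R^q$. Hence no estimator has a worst-case error of smaller order than $\sigma\sqrt q$. Lounici et al. (2011, Thm. 6.1) refine this to $\sigma\sqrt{q+\log(ep/s)}$. Our benchmark is $\nu=3\sigma\sqrt{q+\ell}$.

## 2 Incoherent designs

The upper bounds follow the method of Lounici (2008), with Lemma 1 replacing the assumption on the residuals.

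**Proposition 1.** Let Assumptions 1 and 2 hold.

1. If $s(q+\ell)\le cn$ and $\tau=12\sqrt{(q+\ell)/n}$, then $\Lambda\le32\nu$ with probability at least $1-3/p$.
2. For any $q$, if $\tau=1/\sqrt{7s}$, then $\Lambda\le2\nu+2\sigma\sqrt{nqr/s}$ with probability at least $1-1/p-e^{-nq/2}$.

*Proof.* By Gaussian concentration, $\|X^\top E\|_{2,\infty}\le\nu$ with probability at least $1-1/p$. Since $X^\top X\Delta=X^\top(E-\hat E)$, Lemma 1 gives

$$\Lambda\le\nu+\tau\|\hat E\|_{\rm op}+\tfrac1{7s}\|\Delta\|_{2,1}.\tag{2}$$

In the first case, the singular values of $E$ lie in $[\sigma\sqrt n/2,\,2\sigma\sqrt n]$ with probability at least $1-2/p$. The subgradient $E(E^\top E)^{-1/2}$ of the nuclear norm at $E$ then satisfies $\|X^\top E(E^\top E)^{-1/2}\|_{2,\infty}\le\tau/2$. Comparing the objective at $\hat B$ and $B^*$ yields

$$-\tfrac12\|\Delta\|_{2,1}\le\|\Delta_S\|_{2,1}-\|\Delta_{S^c}\|_{2,1},$$

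so $\|\Delta\|_{2,1}\le4s\Lambda$. It follows that $\|X\Delta\|_F^2\le\|\Delta\|_F^2+\|\Delta\|_{2,1}^2/(7s)\le7s\Lambda^2$. Thus $\|\hat E\|_{\rm op}\le2\sigma\sqrt n+\sqrt{7s}\,\Lambda$, and (2) becomes $\Lambda\le9\nu+(\tau\sqrt{7s}+4/7)\Lambda$. For small $c$ we have $\tau\sqrt{7s}\le1/7$, which proves the claim.

In the second case, comparing the objectives gives $\|\hat E\|_*+\tau\|\Delta_{S^c}\|_{2,1}\le\|E\|_*+\tau s\Lambda$. As $\tau^2=1/(7s)$, (2) implies $\Lambda\le\nu+\tau\|E\|_*+2\Lambda/7$. Finally, $\|E\|_*\le\sqrt r\|E\|_F\le2\sigma\sqrt{nqr}$ with probability at least $1-e^{-nq/2}$. ∎

The second bound cannot be improved, even by choosing $\tau$ with knowledge of $Y$ and $B^*$.

**Proposition 2.** Let Assumption 1 hold. For each $\alpha>1$ there are $c_\alpha,C_\alpha>0$ with the following property. If $n\ge C_\alpha s^2\log n$ and $sr\ge C_\alpha n$, there exist an aligned $B^*$ and a design $X\in\mathbb R^{n\times(n+1)}$, with unit columns and satisfying Assumption 2, such that with probability at least $1-1/n$,

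$$\|\hat B-B^*\|_{2,\infty}\ge c_\alpha\,\sigma\sqrt{nqr/s}\qquad\text{for every }\tau>0\text{ and every solution of (1).}$$

When the columns are scaled to have norm $\sqrt n$, the root mean square error on the worst row is therefore at least of order $\sigma\sqrt{r/s}$. This diverges with $n$, whereas the minimax value is of order $\sigma/\sqrt n$.

*Proof.* Put $N=n-s+1$, $\mu=1/(14\alpha s)$, $\zeta=s^2\mu^2/4=(28\alpha)^{-2}$ and $\beta=42\sqrt{n/(rs)}\le1$.

*The design.* Form a set $\Omega\subset\mathbb Z_N\setminus\{0\}$ by including each pair $\{f,-f\}$, $1\le f<N/2$, independently with probability $1/2$. By Hoeffding's inequality, some outcome satisfies

$$N/3\le\#\Omega\le2N/3,\qquad\max_{k\ne0}\Big|\sum_{f\in\Omega}e^{2\pi ifk/N}\Big|\lesssim\sqrt{N\log N}.$$

Let $G$ be the real symmetric circulant matrix with eigenvalue $0$ at frequency $0$, eigenvalue $\beta^2$ on $\Omega$, and eigenvalue $(N-\beta^2\#\Omega)/(N-1-\#\Omega)\in[1,4]$ elsewhere. Its diagonal entries equal $1$. Its other entries are $O(\sqrt{\log N/N})$, hence at most $\mu$ in absolute value.

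Write $(1-s\mu^2)G=F^\top F$ with $F\in\mathbb R^{(n-s)\times N}$. Then $F$ has full row rank and $F\mathbf 1_N=0$. Take $S=\{1,\dots,s\}$ and

$$X=\begin{pmatrix}0&F\\ I_s&\mu\mathbf 1_s\mathbf 1_N^\top\end{pmatrix}.$$

The columns have unit norm, and their mutual inner products are bounded by $\mu+s\mu^2\le1/(7\alpha s)$.

*The noise.* Split $E$ into its top block $E'$ and its last $s$ rows $E''$. Let $W=F^+E'$, so that $FW=E'$ and $\mathbf 1_N^\top W=0$. Since $G^+$ is circulant, all rows of $W$ have the same law $\mathcal N(0,g\sigma^2I_q)$, with $1/3\le g\beta^2\le2$.

Note that $q\ge C_\alpha\sqrt n$. With probability at least $1-1/n$, therefore, all rows of $W$ have norms within a factor $1\pm\zeta/2$ of $\sigma\sqrt{gq}$, and

$$\|E'\|_{\rm op}\le3\sigma\sqrt{nq/r},\qquad\|E''\|_{2,\infty}\le2\sigma\sqrt q.$$

On this event, $\gamma=\|W\|_{2,\infty}$ and $L=\sqrt N\|W\|_F$ satisfy $L\ge(1-\zeta)N\gamma$ and $L\asymp\sigma\sqrt{nqrs}$. Let $B^*$ be aligned with direction $w$ and amplitude $A=C\sigma\sqrt{nqr/s}$, where $C$ is large enough that $t:=s\mu^2L\le A$.

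If $\tau>2/\sqrt s$, Lemma 1 gives $\Lambda^2\ge3A^2/4$. From now on $\tau\le2/\sqrt s$. Let $\mathcal F$ be the objective of (1) divided by $\tau$.

*A lower bound on $\mathcal F(\hat B)$.* Let $Z$ have top block $(F^+)^\top W/\gamma$ and bottom block $0$. The rows of $X^\top Z$ vanish on $S$, and the others are those of $W/\gamma$. Moreover $\|Z\|_{\rm op}\le21\sqrt{n/r}/\beta\le1/\tau$ and $\langle Z,Y\rangle=\|W\|_F^2/\gamma\ge(1-\zeta)L$. Hence

$$\mathcal F(\hat B)\ge\langle Z,Y-X\hat B\rangle+\|\hat B\|_{2,1}\ge(1-\zeta)L+s(A-\Lambda).$$

*A competitor.* Define $B_S=B_S^*+E''-t\mathbf 1_sw^\top$ and $B_{S^c}=W+\frac t{\mu N}\mathbf 1_Nw^\top$. Then $XB=Y$. By Cauchy–Schwarz and $\mathbf 1_N^\top W=0$,

$$\|B_{S^c}\|_{2,1}\le\sqrt{L^2+t^2/\mu^2}\le(1+2\zeta)L.$$

Since $st=4\zeta L$, we obtain $\mathcal F(B)\le(1-2\zeta)L+sA+2s\sigma\sqrt q$.

The inequality $\mathcal F(\hat B)\le\mathcal F(B)$ now gives $\Lambda\ge\zeta L/s-2\sigma\sqrt q$. The first term dominates because $nr/s\ge C_\alpha$. ∎

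## 3 Gaussian designs

**Assumption 3.** We have $p\ge n$, and the entries of $X$ are i.i.d. $\mathcal N(0,1/n)$, independent of $E$.

Define

$$m=p\wedge n\sqrt r,\qquad\varepsilon=\frac n{\sqrt{mr}}+\frac{s\sqrt m}n,\qquad\tau_c=\Big(s+\big(1+\sqrt{n/q}\big)^2\Big)^{-1/2}.$$

Our reference interpolant of the noise uses $\tilde O(m)$ columns. If $q\ge n$ and $p\ge n^{3/2}$, then $\varepsilon=(1+s)n^{-1/4}$. If $sr\gg n$, then $\tau_c\sim1/\sqrt s$, and the two parts of the next result meet.

**Proposition 3.** There is an absolute constant $C_0$ with the following property. Let Assumptions 1 and 3 hold, and suppose that $\bar\varepsilon:=C_0\ell^{C_0}\varepsilon\le1/2$. With probability at least $1-C/p^2$, the following hold simultaneously for all $B^*$ with at most $s$ nonzero rows.

1. For $0<\tau\le(1-\bar\varepsilon)\tau_c$, the solutions of (1) are exactly the minimizers of $\|B\|_{2,1}$ subject to $XB=Y$. Each of them satisfies
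$$\max_{j\le p}\big|\hat B_j-\eta_{\sigma\sqrt q}\big(B_j^*+E^\top x_j\big)\big|\le\bar\varepsilon\,\sigma\sqrt q.\tag{3}$$
In particular, $\Lambda\le(2+2\bar\varepsilon)\sigma\sqrt q$.
2. For $\tau\ge(1+\bar\varepsilon)/\sqrt s$ and aligned $B^*$, every solution has $\Lambda\ge A\sqrt{\bar\varepsilon/2}$. The worst-case error is thus infinite.

*Proof.* Put $\delta=\sqrt{n/m}$, $\rho=\sqrt m/n$ and $d=s+n/r$. From $n\le m\le n\sqrt r$ we get

$$\delta^2=\tfrac np\vee r^{-1/2},\qquad n^{-1/2}\le\rho,\qquad\delta\sqrt{n/r}\le\varepsilon,\qquad\rho d\le\varepsilon.\tag{4}$$

The constant $C_0$ is chosen last. Every quantity below that is $\tilde O(\sqrt\varepsilon)$ may therefore be assumed as small as needed.

With probability at least $1-C/p^2$, the matrix $E$ has rank $r$, $\|E\|_F=\sigma(\sqrt{nq}+O(\sqrt\ell))$ and $\|E\|_{\rm op}\le\sigma(\sqrt n+\sqrt q+2\sqrt\ell)$. Condition on such an $E$. By homogeneity we may rescale $E$, $B^*$ and $\sigma$ so that

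$$\|E\|_F^2=n,\quad\sigma\sqrt q=1+\tilde O(\varepsilon),\quad\|E\|_{\rm op}\le(1+\tilde O(\varepsilon))\big(1+\sqrt{n/q}\big)\le3\sqrt{n/r}.\tag{5}$$

We work on the events of Lemmas A.1 and B.1, which do not depend on $B^*$. The rest of the proof is deterministic.

*Step 0: a homotopy.* Lemma A.1 provides weights $a_k\ge0$, the matrices $T=\sum_ka_kx_kx_k^\top$ and $Z^0=T^{-1}E$, the vectors $v_k^0=Z^{0\top}x_k$, and numbers $\omega_k=\sqrt{1+\xi_k}$. They satisfy $|v_k^0|\le\omega_k$, with equality when $a_k>0$. For $\theta\in[0,1]$, set $\pi_k=\sqrt{1+(1-\theta)\xi_k}$ and consider

$$\min_\Delta\ \sum_k\pi_k|\theta B_k^*+\Delta_k|\quad\text{subject to}\quad X\Delta=E.\tag{6}$$

At $\theta=0$, the rows $a_kv_k^0$ form a solution, with multiplier $Z^0$. At $\theta=1$, problem (6) is the interpolation problem of the statement.

Fix any $\theta$, any solution $\Delta$, and a multiplier $Z$. Then $v_k:=Z^\top x_k$ belongs to $\pi_k\,\partial|\cdot|(\theta B_k^*+\Delta_k)$. For $k\notin S$ this gives $\Delta_k=\gamma_kv_k$ with $\gamma_k=|\Delta_k|/\pi_k$. Define

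$$\varphi_k=(\gamma_k-a_k)\mathbf 1_{k\notin S},\qquad\Phi_k=\Delta_k-a_kv_k,\qquad U=Z-Z^0,\qquad K=\sum_k\varphi_kx_kx_k^\top.$$

Since $\Phi_k=\varphi_kv_k$ outside $S$, the constraint reads

$$-TU=X\Phi=X_S\Phi_S+KZ.\tag{7}$$

Finally, let $M=1+\|\Delta\|_{2,\infty}$ and $D=\|\varphi\|_2+\sqrt d\,M$. Note that $|\varphi_k|+|\Phi_k|\lesssim M$.

*Step 1: the multiplier.* We have $\sum_k\langle v_k-v_k^0,\Delta_k-a_kv_k^0\rangle=\langle U,E-E\rangle=0$. For $k\in S$, the summand is at least $a_k|v_k-v_k^0|^2-CM$. For $k\notin S$, twice the summand equals

$$(\gamma_k+a_k)|v_k-v_k^0|^2+\varphi_k\big(|v_k|^2-|v_k^0|^2\big).$$

If $|v_k|<\pi_k$, then $\gamma_k=0$ and $\varphi_k\le0$. If $|v_k^0|<\omega_k$, then $a_k=0$ and $\varphi_k\ge0$. So the last term is at least $\varphi_k(\pi_k^2-\omega_k^2)\ge-|\varphi_k\xi_k|$. Since $T\succeq I_n/2$ and $\|\xi\|_2\lessapprox\sqrt d$,

$$\|U\|_F^2\lesssim\sum_k(a_k+|\varphi_k|)\,|v_k-v_k^0|^2\lesssim\|\varphi\|_2\|\xi\|_2+sM\lessapprox\sqrt d\,D.\tag{8}$$

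*Step 2: the $\ell_1$ norm of $\varphi$.* The sums $\sum_k\langle v_k,\Delta_k-a_kv_k^0\rangle$ and $\sum_k\langle v_k^0,\Delta_k-a_kv_k^0\rangle$ vanish separately. Their terms in $S$ are $O(M)$. For $k\notin S$,

$$\langle v_k,\Delta_k-a_kv_k^0\rangle\ge\gamma_k\pi_k^2-a_k\pi_k\omega_k,\qquad\langle v_k^0,\Delta_k-a_kv_k^0\rangle\le\gamma_k\pi_k\omega_k-a_k\omega_k^2.$$

Both right-hand sides equal $\varphi_k+O((a_k+|\varphi_k|)|\xi_k|)$. Using $\|a\|_2\lessapprox\delta^2\sqrt m=\delta\sqrt n$ and (4), we get

$$\Big|\sum_k\varphi_k\Big|\lesssim sM+(\|a\|_2+\|\varphi\|_2)\|\xi\|_2\lessapprox\varepsilon\sqrt n\,D.\tag{9}$$

The negative entries of $\varphi$ lie in the support of $a$, which has size $\tilde O(m)$. Hence

$$\|\varphi\|_1\lessapprox\sqrt m\,D.\tag{10}$$

Applying (B2) to the vectors $(|\varphi_k|^{1/2}y_k)_k$ with $\|y\|_2=1$ then gives

$$\|K\|_{\rm op}\le\big\|X\operatorname{diag}(|\varphi_k|^{1/2})\big\|_{\rm op}^2\lessapprox\|\varphi\|_\infty+\rho D.\tag{11}$$

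*Step 3: the $\ell_2$ norm of $\varphi$.* Let $Q=K-\frac1n(\sum_k\varphi_k)I_n$. By (7),

$$QE=Q(E-Z^0)-\tfrac1n\Big(\sum_k\varphi_k\Big)Z^0-KU-X_S\Phi_S-TU.$$

We bound each term in Frobenius norm.

- By (B3) and (10), $\|Q\|_F\lessapprox D$. Also $\|E-Z^0\|_{\rm op}\lessapprox\delta\sqrt{n/r}$. The first term is thus $\tilde O(\varepsilon D)$.
- The second term is $\tilde O(\varepsilon D)$, by (9) and $\|Z^0\|_F\lesssim\sqrt n$.
- By (8) and (11), $\|KU\|_F^2\lessapprox(M+\rho D)\sqrt d\,D$.
- By (B1) and (8), $\|X_S\Phi_S\|_F\lesssim\sqrt s\,M$ and $\|TU\|_F^2\lessapprox\sqrt d\,D$.

Furthermore, $\|\varphi\|_1/\sqrt{nr}\lessapprox\rho\sqrt{n/r}\,D\le\varepsilon D$. Inequality (B4) now yields

$$D\lessapprox\sqrt\varepsilon\,D+(\sqrt d\,MD)^{1/2}+\sqrt d\,M.$$

Hence $D\lessapprox\sqrt d\,M$. With (5) and (8), this gives $\|Z\|_{\rm op}\le\|Z^0\|_{\rm op}+\|U\|_F\lessapprox\sqrt{dM}$.

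*Step 4: individual rows.* Let $H=X^\top T^{-1}X$. By (7),

$$v_j-v_j^0=-H_{jj}\Phi_j-R_j,\qquad R_j=\sum_{k\ne j}H_{jk}\Phi_k.$$

For any $z\in\mathbb R^n$, applying (B2) to a vector $(\pm\varphi_k)_k$ and using (10) gives $\sum_k|\varphi_k\langle x_k,z\rangle|\lessapprox\sqrt{m/n}\,D|z|$. So, for any unit vector $w\in\mathbb R^q$, Lemma A.1 gives

$$|\langle R_j,w\rangle|\lessapprox n^{-1/2}\Big(sM+\sum_k|\varphi_k\langle x_k,Zw\rangle|\Big)\lessapprox\rho\big(sM+D\|Z\|_{\rm op}\big)\lessapprox\varepsilon M^{3/2}.$$

We also have the identity

$$\Delta_j+v_j-E^\top x_j=(1-H_{jj})\Phi_j+a_jv_j+(v_j^0-E^\top x_j)-R_j.$$

By Lemma A.1 again,

$$\max_j|\Delta_j+v_j-E^\top x_j|\lessapprox\varepsilon M^{3/2}.\tag{12}$$

Since $|v_j|\le2$ and $|E^\top x_j|\le2$, we have $M\le5+\tilde O(\varepsilon)M^{3/2}$. This excludes $M\in[6,7]$.

The set of pairs $(\theta,\Delta)$ solving (6) is compact, and its fibers over $[0,1]$ are nonempty and convex. It is therefore connected, since a partition into two closed sets would project onto such a partition of $[0,1]$. The explicit solution at $\theta=0$ has $M\le2$. Hence $M<6$ for all solutions.

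Now take $\theta=1$ and write $\hat B=B^*+\Delta$. The inclusion $v_j\in\partial|\cdot|(\hat B_j)$ means that $\hat B_j=\eta_1(\hat B_j+v_j)$. The map $\eta_\kappa(u)$ is 1-Lipschitz in each of $u$ and $\kappa$, so (5) and (12) prove (3) for every minimum norm interpolant. The bound on $\Lambda$ follows from $|\eta_\kappa(u)-u|\le\kappa$ and (B1).

*Step 5: the residuals vanish.* Keep $\theta=1$. For $k\notin S$ we have $\gamma_k=|\eta_1(E^\top x_k+\tilde O(\varepsilon))|\lessapprox\varepsilon$. Thus $\|T+K-I_n\|_{\rm op}\lessapprox\varepsilon$ by (11).

Let $V_S$ have rows $v_j$ for $j\in S$, and let $P$ be the projector onto the range of $X_S$. By (B1), $\|X_SX_S^\top-P\|_{\rm op}\lessapprox s/\sqrt n\le\varepsilon$. By (7) and (12),

$$(T+K)Z=E-X_S\Phi_S=(I_n-P)E+X_SV_S+R,\qquad\|R\|_{\rm op}\lessapprox\varepsilon\big(\|E\|_{\rm op}+\sqrt s\big).$$

The matrices $(I_n-P)E$ and $X_SV_S$ have orthogonal ranges, and $\|V_S\|_{\rm op}^2\le s$. Therefore $\|Z\|_{\rm op}\le(1+\tilde O(\varepsilon))/\tau_c$, which is smaller than $1/\tau$ when $\tau\le(1-\bar\varepsilon)\tau_c$. For every $B$,

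$$\tfrac1\tau\|Y-XB\|_*+\|B\|_{2,1}\ge\langle Z,Y\rangle+\big(\tfrac1\tau-\|Z\|_{\rm op}\big)\|Y-XB\|_*.$$

Since $\langle Z,Y\rangle=\|\hat B\|_{2,1}$, the solutions of (1) are exactly the minimum norm interpolants.

For the second part, (B1) gives $|\sum_Sx_j|^2\le(1+\bar\varepsilon)s$, and Lemma 1 concludes. ∎

Formula (3) gives the error of each row with its exact constant. The inactive rows also estimate the noise level. Let $n\hat\kappa$ be the sum of the row norms of $\hat B$ after removing the $\lfloor\sqrt n\rfloor$ largest.

**Corollary 4.** In the first part of Proposition 3, fix $B^*$ and let $\beta_j=|B_j^*|/(\sigma\sqrt q)$. With probability at least $1-C/p^2$, we have $\hat\kappa=(1+O(\bar\varepsilon))\sigma\sqrt q$ and, for all $j$,

$$\frac{|\hat B_j|}{\sigma\sqrt q}=\sqrt{1+\beta_j^2}-1+O(\bar\varepsilon),\qquad\frac{|\hat B_j-B_j^*|^2}{\sigma^2q}=2-\frac2{\sqrt{1+\beta_j^2}}+O(\bar\varepsilon).$$

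Moreover, if $C\bar\varepsilon\le u\le1$ and $\min_{j\in S}\beta_j\ge3\sqrt u$, then $\{j:|\hat B_j|>u\hat\kappa\}=S$.

*Proof.* Use the normalization (5), and put $g_j=E^\top x_j$. By (B1), $|g_j|=1+\tilde O(\varepsilon)$. Before rescaling, $g_j$ is an isotropic Gaussian vector conditionally on $X$. Hence $\langle g_j,B_j^*\rangle=\tilde O(\beta_j/\sqrt q)$ for all $j$, with the stated probability.

The vector $y_j=B_j^*+g_j$ therefore has norm $\sqrt{1+\beta_j^2}+\tilde O(\varepsilon)$. By (3), $\hat B_j=y_j-y_j/|y_j|+O(\bar\varepsilon)$, which gives both formulas.

Next, $\sum_ka_k|x_k|^2=\operatorname{tr}T=n(1+\tilde O(\delta))$. Together with (B1) and (9), this gives $\sum_{k\notin S}\gamma_k=n(1+\tilde O(\varepsilon))$. As $s\le\sqrt n$, the trimmed sum $n\hat\kappa$ differs from this one by at most $\sqrt n\max_{k\notin S}\gamma_k\lessapprox\sqrt n\,\varepsilon$. The last claim follows from $\sqrt{1+9u}-1\ge2u$. ∎

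The support can thus be recovered from rows of norm $o(\sigma\sqrt q)$. A sup-norm bound alone would require rows of order $\sigma\sqrt q$.

**Any number of tasks.** Suppose, for example, that $s\le n^{0.24}$, $p\ge n^{4/3}$ and $\log p=n^{o(1)}$. A Gaussian design then satisfies Assumption 2 with high probability. Proposition 1 covers $q\le n^{0.7}$, and Proposition 3 with $\tau=1/n$ covers $q>n^{0.7}$. So (1) attains the minimax rate for every $q$, with $\tau$ depending only on $(n,p,q)$.

**Conclusion.** With few tasks, the rank assumption can be dropped. With many tasks, incoherence is not enough for the multivariate square-root Lasso, whatever the tuning. For Gaussian designs, apart from a vanishing window of values of $\tau$, the estimator has a finite worst-case error only where it interpolates, and there it is minimax. We have not treated the window $sr\asymp n$ for incoherent designs, nor the smoothed estimator. We do not claim that the sparsity restriction in Proposition 3 is necessary.

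## A Technical lemma

In both appendices, the hypotheses of Proposition 3 hold and $E$ is a fixed matrix of rank $r$ satisfying (5). Probabilities refer to $X$, and the statements hold with probability at least $1-C/p^2$. The proof below uses a leave-one-out argument in the spirit of El Karoui et al. (2013).

**Lemma A.1.** There is $a\in\mathbb R_+^p$, depending only on $(X,E)$, with the following properties. Let $T=\sum_ka_kx_kx_k^\top$, $v_k^0=E^\top T^{-1}x_k$ and $H=X^\top T^{-1}X$. Let $\omega_k=|v_k^0|$ if $a_k>0$ and $\omega_k=1\vee|v_k^0|$ otherwise, and put $\xi_k=\omega_k^2-1$. Then:

1. $\#\operatorname{supp}a\lessapprox m$, $\|a\|_\infty\lessapprox\delta^2$ and $\|T-I_n\|_{\rm op}\lessapprox\delta$.
2. $\|\xi\|_\infty\lessapprox\delta/\sqrt r$ and $\|\xi\|_2^2\lessapprox n/r$.
3. For all $j\ne k$, $|v_j^0-E^\top x_j|\lessapprox\delta$, $|H_{jj}-1|\lessapprox\delta$ and $|H_{jk}|\lessapprox n^{-1/2}$.

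*Proof.* *Choice of the weights.* The variable $t_k=|E^\top x_k|$ is a $(3/\sqrt r)$-Lipschitz function of a standard Gaussian vector, and $\mathbb Et_k^2=1$. Hence $y_k:=t_k-1=\tilde O(r^{-1/2})$.

Define $t_0$ by $p\,\mathbb E(t_1-t_0)_+=n$. Jensen's inequality gives $t_0\ge\mathbb Et_1-n/p$, and Gaussian concentration gives $t_0\le1+\tilde O(r^{-1/2})$. Therefore $t_0=1+\tilde O(\delta^2)$ and

$$\bar a_k:=(t_k-t_0)_+\lessapprox\delta^2.$$

The final weights will be a common multiple of the $\bar a_k$.

*Size of the support.* Let $h=(r\ell)^{-1/2}$ and $J=\{k:t_k>(1-h)t_0\}$. In law, $t_1=|\Gamma g|$ for a fixed matrix $\Gamma$ and $g\sim\mathcal N(0,I_r)$.

Put $\lambda=(1+h)/(1-h)$. The density of $\lambda g$ relative to that of $g$ is $\lambda^{-r}\exp((1-\lambda^{-2})|y|^2/2)$ at the point $y$. Since $1-\lambda^{-2}\le2\log\lambda$, it is bounded by a constant on the ball $|y|^2\le r+C\sqrt{r\ell}$. This ball contains $\lambda g$ with probability at least $1-p^{-2}$. By Markov's inequality,

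$$\mathbb P\big(t_1>(1-h)t_0\big)\lesssim\mathbb P\big(t_1>(1+h)t_0\big)+p^{-2}\le\frac n{pht_0}+p^{-2}\lessapprox\frac{n\sqrt r}p.$$

This probability is also at most $1$, so it is $\tilde O(m/p)$. Chernoff's bound gives $\#J\lessapprox m$.

*Near isotropy.* Let $\bar T=\sum_k\bar a_kx_kx_k^\top$. For a unit vector $w$, Gaussian integration by parts gives

$$w^\top(\mathbb E\bar T)w=1+\frac pn\,\mathbb E\Big[\frac{\mathbf 1_{t_1>t_0}}{t_1}\langle x_1,EE^\top w\rangle\langle x_1,w\rangle\Big].$$

The product of the two linear forms has $L^\ell$ norm $O(\ell/r)$. By Hölder's inequality and $p^{1/\ell}=e$, the last term is $\tilde O(m/(nr))$, and $m/(nr)\le\delta$.

Each summand of $\bar T$ has norm $\tilde O(\delta^2)$ outside an event of probability $p^{-10}$. By Cauchy–Schwarz, truncating at that level changes $\mathbb E\bar T$ by $O(p^{-4})$. The matrix Bernstein inequality then gives $\|\bar T-I_n\|_{\rm op}\lessapprox\delta$.

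*Leaving one column out.* The matrix $G_k=(\bar T-\bar a_kx_kx_k^\top)^+$ is independent of $x_k$. On the preceding events it is invertible, and $G_k-\bar T^{-1}$ has rank at most one and norm $\tilde O(\delta^2)$. Set $u_k=E^\top G_kx_k$ and $b_k=x_k^\top G_kx_k$. The Sherman–Morrison formula reads

$$\bar T^{-1}x_k=G_kx_k/(1+\bar a_kb_k).\tag{13}$$

Let $b=\operatorname{tr}\bar T^{-1}/n$ and $z=\|\bar T^{-1}E\|_F/\sqrt n$. Both equal $1+\tilde O(\delta)$. By (B0), $b_k=b+\tilde O(n^{-1/2})$.

The matrix $N_k=G_kEE^\top G_k-EE^\top$ satisfies $\|N_k\|_F\lessapprox\delta n/\sqrt r$ and $\operatorname{tr}N_k/n=z^2-1+\tilde O(\delta^2/r)$. Applying (B0) to $N_k$ gives $|u_k|^2=t_k^2+z^2-1+\tilde O(\delta/\sqrt r)$. Consequently

$$|u_k|=z+y_k+\tilde O(\delta/\sqrt r).$$

Put $z'=1+b(1-t_0)=1+\tilde O(\delta^2)$. Since $\bar a_k=(t_k-t_0)+(t_0-t_k)_+$,

$$1+\bar a_kb_k=z'+y_k+b(t_0-t_k)_++\tilde O(\delta/\sqrt r).$$

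The fluctuation $y_k$ is the same in the last two displays, so it cancels in their ratio.

*Conclusion.* Take $a=(z/z')\bar a$, and note that $z/z'=1+\tilde O(\delta)$. The first claim follows. By (13), and because $\bar a_k=0$ when $t_k<t_0$,

$$|v_k^0|=1-b(t_0-t_k)_++\tilde O(\delta/\sqrt r).$$

This bounds $\|\xi\|_\infty$. For $k\notin J$, the term $b(t_0-t_k)\ge bht_0$ exceeds the error term, so $\xi_k=0$. Hence $\|\xi\|_2^2\lessapprox m\delta^2/r=n/r$.

For the third claim, (B0) gives $|u_j-E^\top x_j|\lessapprox\|(G_j-I_n)E\|_F/\sqrt n\lessapprox\delta$. It also gives $|x_k^\top G_jx_j|\lessapprox n^{-1/2}$, since $G_jx_k$ is independent of $x_j$. Together with $b_j=1+\tilde O(\delta)$, formula (13) concludes. ∎

## B Concentration inequalities

Besides Gaussian concentration and the usual bounds on Gaussian singular values (Vershynin, 2018), we use three facts.

*Hanson–Wright inequality.* For $x\sim\mathcal N(0,I_n/n)$ and a fixed matrix $N$, the variable $x^\top Nx-\operatorname{tr}N/n$ has $\psi_1$ norm $O(\|N\|_F/n)$. Consequently, for $N$ independent of $x$, each of the following holds with probability at least $1-p^{-10}$:

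$$|x^\top Nx-\operatorname{tr}N/n|\lessapprox\|N\|_F/n,\qquad|N^\top x|\lessapprox\|N\|_F/\sqrt n.\tag{B0}$$

*Matrix Bernstein inequality* (Tropp, 2012). Let $\Sigma$ be a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $R$. Then, with probability at least $1-p^{-10}$,

$$\|\Sigma-\mathbb E\Sigma\|_{\rm op}\lesssim\sqrt{R\ell\|\mathbb E\Sigma\|_{\rm op}}+R\ell.$$

*Restricted isometry* (Adamczak et al., 2011, Thm. 3.3). Let $y_1,\dots,y_p\in\mathbb R^L$ be independent centered vectors whose unit linear forms have $\psi_1$ norm $O(1)$, and let $k\le p\wedge L$. The restricted isometry constant of order $k$ of the matrix $(y_1,\dots,y_p)/\sqrt L$ is at most

$$C\sqrt{k/L}\,\log\big(ep\sqrt L/k^{3/2}\big)+1/4,$$

except with probability $Ce^{-c\sqrt k}+2\,\mathbb P\big(\max_j\big||y_j|^2/L-1\big|\ge1/4\big)$. Fengler and Jung (2019) applied this theorem to the matrices $x_kx_k^\top-I_n/n$, and we adapt their idea.

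**Lemma B.1.** We have

$$\max_{j,k}|(X^\top X-I_p)_{jk}|\lessapprox n^{-1/2},\qquad\max_j\big||E^\top x_j|-1\big|\lessapprox r^{-1/2}.\tag{B1}$$

Moreover, for all $\varphi\in\mathbb R^p$, with $Q=\sum_k\varphi_k(x_kx_k^\top-I_n/n)$,

$$|X\varphi|\lessapprox\|\varphi\|_2+\|\varphi\|_1/\sqrt n,\tag{B2}$$

$$\|Q\|_F\lessapprox\|\varphi\|_2+\|\varphi\|_1/n,\tag{B3}$$

$$\|\varphi\|_2\lessapprox\|QE\|_F+\|\varphi\|_1/\sqrt{nr}.\tag{B4}$$

*Proof.* The bounds (B1) follow from (B0).

For the others, sort the entries of $\varphi$ by decreasing magnitude and cut them into blocks $\varphi^{(0)},\varphi^{(1)},\dots$ of size $k$. Then

$$\sum_{i\ge1}\|\varphi^{(i)}\|_2\le\|\varphi\|_1/\sqrt k.\tag{14}$$

By a union bound, every submatrix of $X$ with $n$ columns has norm $O(\sqrt\ell)$. Taking $k=n$ in (14) proves (B2).

Now let $F\in\mathbb R^{n\times r'}$ be one of two matrices: either $F=I_n$ with $r'=n$, or a matrix such that $FF^\top=EE^\top$ with $r'=r$. In both cases $\|F\|_F^2=n$ and $\|F\|_{\rm op}\le3\sqrt{n/r'}$. Put $L=nr'$ and

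$$y_j=\sqrt L\,(x_jx_j^\top-I_n/n)F\in\mathbb R^L.$$

By the Hanson–Wright inequality, the unit linear forms of $y_j$ have $\psi_1$ norm $O(\sqrt L\|F\|_{\rm op}/n)=O(1)$. By (B1),

$$|y_j|^2/L=\big(|x_j|^2-2/n\big)|F^\top x_j|^2+1/n=1+\tilde O(r^{-1/2}).$$

The restricted isometry constant is thus at most $1/2$ for $k=p\wedge\lfloor cL/\ell^2\rfloor$. The failure probability is $O(p^{-2})$, since $k\ge n$.

If $k=p$, this says that $\|QF\|_F\asymp\|\varphi\|_2$ for all $\varphi$. Otherwise, (14) and the triangle inequality give

$$\|QF\|_F\lesssim\|\varphi\|_2+\ell\|\varphi\|_1/\sqrt L,\qquad\|\varphi\|_2\lesssim\|QF\|_F+\ell\|\varphi\|_1/\sqrt L.$$

The two choices of $F$ prove (B3) and (B4). ∎
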